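# On the Possible Dimensions of the Unidentifiable Space in Bayesian Graphical Models with a Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of joint distributions that explain a given two-way table through a hidden variable with $r$ states. Settimi and Smith showed that this set has dimension $r(r-1)$ at regular points of rank $r$. We find all the dimensions that it can have at the other points of rank $r$. For a strictly positive table the dimension falls to at most $(r-1)(r-3)$, and for a table with a zero cell to at most $(r-1)^2$. Every nonnegative integer up to these bounds occurs, for every size of table with more than $r$ rows and more than $r$ columns.

## 1 Introduction

When a node of a Bayesian network is never observed, many values of the parameters give the same distribution to the data. The likelihood is constant on the set of these values, so only the prior can discriminate between them. The dimension of this set counts the directions in which nothing is learnt, however large the sample.

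The basic case is the chain $Y_1\to Y_2\to Y_3$ in which $Y_2$ is hidden and has $r$ states. Settimi and Smith (1998, Theorem 1) considered *regular* margins $p(Y_1,Y_3)$, which are those with a non-degenerate explanation. When both observed variables have more than $r$ states, they found that the unidentifiable space has dimension $r(r-1)$. This count also underlies the effective dimension of latent class models (Kočka and Zhang 2002, Fienberg et al. 2007).

Regular margins are interior points of the model. Maximum likelihood estimates, however, often lie on its boundary (Kubjas et al. 2015), where the count does not apply. Mond et al. (2003) identified the unidentifiable space with a space of simplices lying between two polytopes, and described it in detail for $r=3$. Their work and that of Kubjas et al. (2015) show that for $r=3$ a positive table on the boundary has only finitely many explanations.

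For general $r$ the closest work is that of Krone and Kubjas (2021). They show that at a positive boundary point the dimension is smaller than $r(r-1)$. They also give examples showing that for $r\ge4$ the explanations of such a point need not be isolated. To our knowledge, neither the size of the drop nor the list of possible dimensions has been determined for any $r\geq 4$.

In this paper we settle both questions for all $r$. At a positive table of rank $r$ the unidentifiable space either has full dimension or loses at least $3(r-1)$ dimensions, and there is no other restriction. We also give the complete list for tables with zero cells.

Our starting point is the cone of infinitesimal motions of a factorisation and its dual, introduced by Krone and Kubjas (2021). Attaching a quadratic form to a dual vector is an idea from second order rigidity theory (Connelly and Whiteley 1996). The new step is to bound the isotropic subspaces of this form by means of Perron–Frobenius theory. Section 2 states the results, Section 3 derives the upper bounds, and Section 4 constructs tables attaining every permitted value. Two matrix computations are given in the Appendix.

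## 2 Geometry of the unidentifiable space

Let $Y_i$ take the values $1,\dots,r_i$, and write $r=r_2$. We assume throughout that
$$2\le r<\min(r_1,r_3).$$
The model $Y_1\perp\!\!\!\perp Y_3\mid Y_2$ consists of the probability arrays $\theta(i,j,k)\ge0$ in which each slice $\theta(\cdot,j,\cdot)$ has rank at most one. The *margin* of $\theta$ is the $r_1\times r_3$ matrix $P$ with entries $P_{ik}=\sum_j\theta(i,j,k)$. We only consider margins without zero rows or columns, since impossible states can be deleted.

**Definition 1** The *unidentifiable space* $\mathcal U(P)$ is the set of all $\theta$ in the model with margin $P$. Its dimension as a semialgebraic set is denoted by $d(P)$.

Inequalities between matrices are entrywise, $\mathbf 1$ is a column of ones, and $e_j$ is the $j$th unit column. A *factorisation* of $P$ is a pair of nonnegative matrices $A,B$, of sizes $r_1\times r$ and $r\times r_3$, with $AB=P$. It gives the point $\theta(i,j,k)=A_{ij}B_{jk}$ of $\mathcal U(P)$, and every point arises in this way.

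**Definition 2** A margin is *regular* if it has a factorisation with $A>0$ and $B>0$.

Settimi and Smith require only one factor to be positive, which is equivalent. Indeed, for $G=I+\varepsilon\mathbf 1\mathbf 1^T$ with $\varepsilon>0$ small, the pair $(AG,G^{-1}B)$ is positive if $B>0$, and $(AG^{-1},GB)$ is positive if $A>0$.

A margin has rank at most $r$, and a generic margin has rank exactly $r$. The count $r(r-1)$ needs this rank condition, although the statement in Settimi and Smith (1998) leaves it implicit. The next result, proved in Appendix A2, shows that the count fails at every regular margin of smaller rank.

**Proposition 1** *If $P$ is regular and has rank $\ell<r$, then*
$$d(P)\ge r(r-1)+(r-\ell)\bigl(\min(r_1,r_3)-r\bigr).$$

Our main result covers all margins of rank $r$.

**Theorem 1** *Fix $r_1,r,r_3$ with $2\le r<\min(r_1,r_3)$, and consider the margins $P$ of rank $r$. The set of values taken by $d(P)$ is exactly*

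1. *$\{r(r-1)\}$ on the regular margins;*
2. *$\{0,1,\dots,(r-1)(r-3)\}$ on the strictly positive margins that are not regular (there are none when $r=2$);*
3. *$\{0,1,\dots,(r-1)^2\}$ on the margins with a zero cell.*

Part 1 is the theorem of Settimi and Smith, and part 2 with $r=3$ is the finiteness result recalled in the Introduction.

**Example 1** For $r=4$, a positive margin of rank four has $d(P)\in\{0,1,2,3,12\}$. Margins with zero cells give the values $0,\dots,9$. No margin of rank four has $d(P)=10$ or $11$. All the listed values occur among $5\times5$ tables. □

## 3 A reparametrisation by changes of basis

Let $P=AB$ be a factorisation of a margin of rank $r$. Both factors have rank $r$, so any other factorisation is $(AG,G^{-1}B)$ for a unique $G$ in
$$\Phi(A,B)=\{G\in GL_r(\mathbb R): AG\ge0,\ G^{-1}B\ge0\}.$$
Two such matrices give the same $\theta$ exactly when they differ by a positive scaling of the columns. Hence
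$$d(P)=\dim\Phi(A,B)-r. \tag{1}$$
If $A$ and $B$ are positive then $\Phi(A,B)$ contains a neighbourhood of $I$, which proves part 1 of Theorem 1.

The bound in part 2 rests on the following statement, proved in Appendix A1.

**Proposition 2** *Let $S\neq0$ be a nonnegative $r\times r$ matrix with zero diagonal. Suppose that $(S^2)_{jl}>0$ whenever row $j$ and column $l$ of $S$ are both nonzero. Let $T$ be a linear space of real $r\times r$ matrices such that*
$$\operatorname{diag}(SX)=0\quad\text{and}\quad\operatorname{tr}(SX^2)=0\qquad\text{for all }X\in T.$$
*Then $r\ge3$ and $T$ has codimension at least $3(r-1)$.*

**Proof of the upper bounds in Theorem 1** A semialgebraic set is a finite union of smooth semialgebraic manifolds (Bochnak et al. 1998, Chapter 2). We may therefore divide $\Phi(A,B)$ into finitely many such manifolds, on each of which the positions of the zeros of $AG$ and $G^{-1}B$ are constant. Let $\mathcal M$ be one of largest dimension. After replacing $(A,B)$ by another factorisation we may assume that $I\in\mathcal M$.

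Let $T$ be the tangent space of $\mathcal M$ at $I$, and let $c$ be its codimension among $r\times r$ matrices. By (1), $d(P)=r(r-1)-c$.

*Case I: $P$ has a zero cell.* There are a nonzero row $a$ of $A$ and a nonzero column $b$ of $B$ with $ab=0$. Let $J$ be the support of $a$, so that $b$ vanishes on $J$. Since zeros are preserved along $\mathcal M$, every $X\in T$ satisfies
$$aXe_l=0\quad(l\notin J),\qquad e_j^TXb=0\quad(j\in J).$$
Each of these two families of linear forms is independent. A form lying in the span of both is a multiple of $X\mapsto aXb$. Thus $c\ge r-1$, that is, $d(P)\le(r-1)^2$.

*Case II: $P$ is positive and not regular.* Consider the linear forms $(AX)_{ij}$ for the zero entries $A_{ij}$, and $-(XB)_{jk}$ for the zero entries $B_{jk}$. They cannot all be positive at the same $X$, because $G=I+\tau X$ would then give a positive factorisation for small $\tau>0$.

By Gordan's theorem of the alternative, some nontrivial nonnegative combination of these forms vanishes identically. So there are nonnegative matrices $U$ and $V$, not both zero and supported on the zeros of $A$ and $B$ respectively, such that $\operatorname{tr}(U^TAX)=\operatorname{tr}(XBV^T)$ for all $X$. Put
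$$S=U^TA=BV^T.$$
This matrix is nonnegative and has zero diagonal. It is nonzero because $A$ has no zero row and $B$ has no zero column. Moreover
$$S^2=U^TPV^T.$$
If row $j$ and column $l$ of $S$ are nonzero, then so are column $j$ of $U$ and row $l$ of $V$. As $P>0$, this gives $(S^2)_{jl}>0$.

For $G\in\mathcal M$, the matrix $AG$ vanishes on the support of $U$, and $G^{-1}B$ vanishes on the support of $V$. Therefore
$$\operatorname{diag}(SG)=0,\qquad\operatorname{diag}(G^{-1}S)=0. \tag{2}$$
Take a curve $G=I+\tau X+O(\tau^2)$ in $\mathcal M$. The first equation in (2) gives $\operatorname{diag}(SX)=0$. The two together give $\operatorname{tr}\bigl(S(G+G^{-1})\bigr)=0$. Since
$$G+G^{-1}=2I+\tau^2X^2+O(\tau^3),$$
we obtain $\operatorname{tr}(SX^2)=0$. Proposition 2 now shows that $r\geq3$ and $c\ge3(r-1)$, that is, $d(P)\le(r-1)(r-3)$. □

## 4 Unidentifiable spaces of every permitted dimension

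We now complete the proof of Theorem 1 by constructing examples. Repeating rows of $A$ or columns of $B$, or multiplying $A$ by a positive constant, leaves $\Phi(A,B)$ unchanged. It is therefore enough to construct unnormalised tables with at most $r+1$ rows and at most $r+1$ columns.

To *relabel* $G\in\Phi(A,B)$ is to permute its columns and scale them by positive numbers. We shall control the whole of $\Phi(A,B)$ by placing $(A,B)$ near a simpler pair. A related device is used by Krone and Kubjas (2021, Corollary 4.7).

**Lemma 1** *Let $(A_\nu,B_\nu)\to(A,B)$, where all these matrices are nonnegative and of rank $r$, and let $G_\nu\in\Phi(A_\nu,B_\nu)$. After relabelling, a subsequence of $G_\nu$ converges to a point of $\Phi(A,B)$.*

**Proof** Scale so that each column of $A_\nu G_\nu$ sums to one. The entries of $G_\nu^{-1}B_\nu$ then have the same sum as those of $A_\nu B_\nu$, so both factors are bounded. Since $A$ and $B$ have rank $r$, the matrices $G_\nu$ and $G_\nu^{-1}$ are bounded. Any limit point lies in $\Phi(A,B)$. □

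Let $s\ge1$, $0\le k\le s$ and $0\le m\le\max(k-1,0)$. Define $\mathcal W=\mathcal W(s,k,m)$ to be the space of $s\times s$ matrices whose first $k$ columns vanish off the diagonal, except possibly in the positions $(1,k),\dots,(m,k)$. The entries that are not required to vanish are called *free*. Thus
$$\dim\mathcal W=s+(s-k)(s-1)+m. \tag{3}$$
The space $\mathcal W$ contains $I$ and is closed under multiplication, so it is also closed under inversion.

**Lemma 2** *Let $G$ and $F$ be nonnegative invertible matrices with $GF\in\mathcal W$. If $G$ has positive diagonal, then $F,G\in\mathcal W$. A positive diagonal can always be arranged by permuting the columns of $G$ and, correspondingly, the rows of $F$.*

**Proof** From $0\le G_{jj}F_{ji}\le(GF)_{ji}$ we get $F\in\mathcal W$, and then $G=(GF)F^{-1}\in\mathcal W$. The last assertion holds because some term of $\det G$ is nonzero. □

Let $N\in\mathcal W$ have all its free entries equal to one. Fix $\tau>0$ such that $M=I+\tau N$ is invertible. All free entries of $M$ are positive, so
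$$G\ge0\quad\text{and}\quad G^{-1}M^2\ge0\qquad\text{for all }G\in\mathcal W\text{ close to }M. \tag{4}$$

### 4.1 Positive margins with $r_1=r_3=r+1$

Let $r\ge3$, $s=r-2$ and $\mathcal W=\mathcal W(s,k,m)$. Choose an integer $t$ with
$$k<t\le s\qquad\text{or}\qquad k=t=s.$$
Let $b_1,\dots,b_s$ be the columns of $M^2$, and put $v=(b_1+\dots+b_t)/t$. For $\varepsilon\ge0$ define
$$
A_\varepsilon=\begin{pmatrix}I_s&\varepsilon\mathbf 1&\varepsilon\mathbf 1\\0&1&1\\ \mathbf 1^T&0&1\\ \mathbf 1^T&1&0\end{pmatrix},\qquad
B_\varepsilon=\begin{pmatrix}b_1&\cdots&b_t&b_{t+1}&\cdots&b_s&v&0&0\\1&\cdots&1&\varepsilon&\cdots&\varepsilon&0&2&1\\0&\cdots&0&\varepsilon&\cdots&\varepsilon&1&1&2\end{pmatrix}.
$$
Both matrices have rank $r$. For $\varepsilon>0$ the $(r+1)\times(r+1)$ table $P=A_\varepsilon B_\varepsilon$ is strictly positive.

**Proposition 3** *For all sufficiently small $\varepsilon>0$,*
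$$d(P)=(s-k)(s-1)+m+s-t.$$

**Proof** Matrices $G$ are written in blocks of sizes $s$ and $2$.

*Step 1. Every $G\in\Phi(A_0,B_0)$ can be relabelled to $\operatorname{diag}(G_1,I_2)$ with $G_1\ge0$.*

The first $s$ rows of $G$ are nonnegative. The last two columns of $B_0$ are nonnegative combinations of columns of $G$, so these combinations only involve columns that vanish in the first $s$ rows. There must be at least two such columns, and there are at most two because $G$ is invertible. After relabelling,
$$G=\begin{pmatrix}G_1&0\\Z&\Gamma\end{pmatrix},\qquad G_1\ge0.$$
Write $z_1,z_2$ for the rows of $Z$. The last three rows of $A_0$ give $z_1+z_2\ge0$ and $\Gamma\ge0$.

Let $f_i=G_1^{-1}b_i$. The condition $G^{-1}B_0\ge0$ gives $f_i\ge0$, and hence $(z_1+z_2)f_i\ge0$. It also shows that the vector formed by the last two entries of column $i$ of $B_0$, minus $Zf_i$, lies in $\Gamma\mathbb R^2_{\ge0}\subset\mathbb R^2_{\ge0}$. The same holds for the column containing $v$, with $f_i$ replaced by $(f_1+\dots+f_t)/t$. Thus
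$$z_2f_i\le0\quad(i\le t),\qquad z_1(f_1+\dots+f_t)\le0.$$
The first inequalities imply $z_1f_i\ge0$ for $i\le t$, and the second then forces $z_1f_i=0$. It follows that
$$Zf_i=0\qquad(i\le t). \tag{5}$$
For $i>t$ we have $Zf_i\le0$, so $Zf_i=0$ here too. Therefore $Z=0$.

Columns $1$ and $s+1$ of $B_0$ now give $\Gamma^{-1}\ge0$. A nonnegative matrix with nonnegative inverse is a scaled permutation matrix, which completes Step 1.

*Step 2. For small $\varepsilon>0$, every $G\in\Phi(A_\varepsilon,B_\varepsilon)$ can be relabelled to*
$$G=\begin{pmatrix}G_1&0\\Z&I_2\end{pmatrix}\quad\text{with }G_1+\varepsilon\mathbf 1(z_1+z_2)\text{ invertible}. \tag{6}$$

Otherwise there is a sequence of counterexamples with $\varepsilon\to0$. By Lemma 1 and Step 1 we may take them to be
$$G=\begin{pmatrix}G_1&Y\\Z&I_2+C\end{pmatrix},$$
where $C$ has zero diagonal, $Y,Z,C\to0$, and $G_1$ tends to a nonnegative invertible matrix $G_*$. The invertibility condition in (6) eventually holds, so $\eta=\|Y\|+\|C\|$ is eventually positive. Along a subsequence, $Y/\eta\to Y_*$ and $C/\eta\to C_*$, and these limits are not both zero.

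Expanding about $Y=C=0$, and using $Z\to0$, we find
$$G^{-1}=\begin{pmatrix}G_1^{-1}&-G_1^{-1}Y\\-ZG_1^{-1}&I_2-C\end{pmatrix}+o(\eta). \tag{7}$$
Put $D=-G_*^{-1}Y_*$. The last two columns of $B_\varepsilon$ and the last two rows of $A_\varepsilon$ give
$$D\binom21\ge0,\qquad D\binom12\ge0, \tag{8}$$
$$\mathbf 1^TY_*e_1+(C_*)_{21}\ge0,\qquad\mathbf 1^TY_*e_2+(C_*)_{12}\ge0. \tag{9}$$

The vector $(v;0;1)$ is a column of $B_\varepsilon$, and $(v;1;0)$ is the average of its first $t$ columns. So $G^{-1}$ maps both to nonnegative vectors. By (7), this gives $G_1^{-1}v\ge-O(\eta)\mathbf 1$ and
$$C_{12}\le-z_1G_1^{-1}v+o(\eta),\qquad C_{21}\le-z_2G_1^{-1}v+o(\eta).$$
Row $s+1$ of $A_\varepsilon$ shows that $z_1+z_2\ge0$, and this vector tends to zero. Adding the last two inequalities therefore gives $C_{12}+C_{21}\le o(\eta)$, so
$$(C_*)_{12}+(C_*)_{21}\le0. \tag{10}$$

By (9) and (10),
$$0\le\mathbf 1^TY_*\mathbf 1=-(\mathbf 1^TG_*)D\mathbf 1.$$
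Here $\mathbf 1^TG_*>0$, and $3D\mathbf 1$ is the sum of the two nonnegative vectors in (8). Both vectors must vanish, so $D=0$ and $Y_*=0$. Then (9) and (10) give $C_*=0$, a contradiction.

*Step 3. The matrices in $\Phi(A_\varepsilon,B_\varepsilon)$ of the form (6) make up a set of dimension $\dim\mathcal W+s-t$.*

Put $w=z_1+z_2$ and $F=G_1^{-1}M^2$, with columns $f_i$. The triple $(F,w,z_1)$ determines $G$. We have $F\ge0$, $w\ge0$ and $G_1+\varepsilon\mathbf 1w\ge0$, and (5) follows exactly as in Step 1. In particular the first $t\ge k$ columns of
$$(G_1+\varepsilon\mathbf 1w)F=M^2+\varepsilon\mathbf 1wF$$
agree with those of $M^2$, so this product lies in $\mathcal W$. By Lemma 2 we may permute the first $s$ columns of $G$ so that $F\in\mathcal W$.

Fix the support $J$ of $w$. By (5), $F_{ji}=0$ for $j\in J$ and $i\le t$. If $k<t$, this makes $|J|$ free entries in column $k+1$ of $F$ vanish. If $k=t=s$, it forces $J=\emptyset$, because $F$ is invertible. In either case $(F,w)$ ranges over a set of dimension at most $\dim\mathcal W$. Given $F$, equation (5) confines $z_1$ to a space of dimension $s-t$. There are finitely many permutations and sets $J$, so the dimension is at most $\dim\mathcal W+s-t$.

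Conversely, take any $G_1\in\mathcal W$ near $M$ and any small $z_1$ with $z_1f_i=0$ for $i\le t$, and set $z_2=-z_1$. By (4) and $\mathbf 1^TG_1>0$, the resulting $G$ lies in $\Phi(A_\varepsilon,B_\varepsilon)$. So the upper bound is attained.

Restoring the scalings of the last two columns gives $\dim\Phi(A_\varepsilon,B_\varepsilon)=\dim\mathcal W+s-t+2$. The proposition follows from (1) and (3). □

As $m$ and $t$ vary, Proposition 3 gives every integer in the following ranges.

| $k$ | smallest $d(P)$ | largest $d(P)$ |
|---|---|---|
| $k=s$ | $0$ | $s-1$ |
| $0<k<s$ | $(s-k)(s-1)$ | $(s-k+1)(s-1)-1$ |
| $k=0$ | $s(s-1)$ | $s^2-1$ |

These ranges cover $0,\dots,s^2-1$, and $s^2-1=(r-1)(r-3)$. By part 1 none of these margins is regular. This proves part 2 of Theorem 1.

### 4.2 Margins with a zero cell

In this subsection $\mathcal W=\mathcal W(r,k,m)$ and $A=I$. Zeros of a table are commonly used to fix columns of a factorisation (see Gillis and Rajkó 2022), and the first $k$ columns play this role here.

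First take $k\ge1$ and $P=B=M^2$, which has a zero cell. Lemma 2 and (4) give $\dim\Phi(I,B)=\dim\mathcal W$, so
$$d(P)=(r-k)(r-1)+m.$$
For $r=2$, the choice $k=2$ gives the required values $0$ and $1$. For $r\ge3$, the choices $k=r,r-1,r-2$ give all the values $0,\dots,3r-5$. This suffices for $r=3$.

Now let $r\ge4$ and $0\le k<t\le r-2$. Obtain $N'$ from $N$ by setting to zero the entries that lie both in the last two rows and in the first $t$ columns. Put
$$G_0=I+\varepsilon N',\qquad F_0=I+\varepsilon N,\qquad h_0=e_1+\dots+e_t,\qquad b=G_0h_0.$$
Let $P=B=(G_0F_0,\ b)$. This is an $r\times(r+1)$ table, and the last two entries of $b$ are zero.

**Proposition 4** *Let $d_k=r(r-2)-k(r-3)$. For all sufficiently small $\varepsilon>0$,*
$$d(P)=d_k+2+m-t.$$

**Proof** When $\varepsilon=0$, every $G\in\Phi(I,B)$ is a scaled permutation matrix. By Lemma 1, for small $\varepsilon$ every $G\in\Phi(I,B)$ can be relabelled to lie so close to $I$ that its diagonal is positive and $h=G^{-1}b$ is positive in its first $t$ entries. Lemma 2, applied to $G$ and $G^{-1}G_0F_0$, gives $G\in\mathcal W$.

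Fix the support $J$ of $h$, so that $|J|\ge t$. Since $Gh=b$, the last two rows of $G$ vanish in the columns indexed by $J$. In particular $J\subset\{1,\dots,r-2\}$, and $2(|J|-k)$ free entries of $G$ are zero. As $h_{k+1}>0$, the other equations in $Gh=b$ determine the first $r-2$ entries of column $k+1$ of $G$ from $h$ and the remaining entries. These matrices therefore form a set of dimension at most
$$\dim\mathcal W-2(|J|-k)-(r-2)+|J|\ \le\ \dim\mathcal W-(r-2)+2k-t. \tag{11}$$

To attain this bound, take $J=\{1,\dots,t\}$. Choose $h$ near $h_0$ and the remaining entries near those of $G_0$, and solve for column $k+1$. The solution $G$ is near $G_0$. It is nonnegative because every entry not required to vanish is positive in $G_0$. The matrix $G^{-1}G_0F_0$ lies in $\mathcal W$ and is near $F_0$, so it is nonnegative too. Distinct choices give distinct $G$, since $h=G^{-1}b$.

Thus the right side of (11) equals $\dim\Phi(I,B)$, and the formula follows from (1) and (3). □

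For $1\le k\le r-3$, Proposition 4 gives every integer from $d_{k+1}+1$ to $d_k$. For $k=0$ it gives every integer from $d_1+1$ to $d_0+1=(r-1)^2$. Since $d_{r-2}+1=3r-5$, all the remaining values are attained. The proof of Theorem 1 is complete. □

## 5 Conclusions

Theorem 1 restricts the shape of the likelihood near a boundary estimate. If all the observed counts are positive, so is the fitted table. If that table has rank $r$ and lies on the boundary of the model, then the ridge of maximisers above it has dimension at most $(r-1)(r-3)$. Positivity constraints thus remove either none of the $r(r-1)$ unidentifiable directions or at least $3(r-1)$ of them.

The finiteness of the ridge for $r=3$ is the first case of this rule. For larger $r$ the ridge can still have dimension of order $r^2$, and inference along it remains governed by the prior.

The same bound applies to lower dimensional parts of the unidentifiable space of a regular margin of rank $r$. Case II of Section 3 uses only the absence of positive factorisations near the chosen point. Hence the points of $\mathcal U(P)$ that are not limits of strictly positive points form a set of dimension at most $(r-1)(r-3)$.

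We have not classified the margins of rank less than $r$. Proposition 1 shows that the answer there depends on $r_1$ and $r_3$ as well as on $r$.

## Appendix

### A1 Proof of Proposition 2

Write $H=S^2$, and let $c$ be the codimension of $T$.

**The spectrum of $S$.** Let $K$ be the set of indices $j$ for which both row $j$ and column $j$ of $S$ are nonzero. Since $H\ne0$ and $H_{jl}=\sum_{i\in K}S_{ji}S_{il}$, the set $K$ is nonempty and the principal submatrix $S_{KK}$ has a positive square. The matrices $S$ and $S_{KK}$ have the same nonzero eigenvalues. By the Perron–Frobenius theorem (Gantmacher 1959, Chapter XIII), $S$ has a simple eigenvalue $\lambda>0$ that exceeds all the others in modulus.

Let $\ell$ be the number of nonzero eigenvalues, counted with multiplicity. Group those other than $\lambda$ into classes $\{\mu_i,-\mu_i\}$, with respective multiplicities $a_i\ge b_i\ge0$. Put
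$$a=\sum a_i,\qquad b=\sum b_i,\qquad\pi=\sum a_ib_i.$$
As $\operatorname{tr}S=0$, we have $\sum(a_i-b_i)\mu_i=-\lambda$. Since $|\mu_i|<\lambda$, it follows that
$$a+b=\ell-1,\qquad a-b\ge2,\qquad\pi\le ab\le\frac{(\ell-1)^2-4}{4}. \tag{12}$$
In particular $r\ge\ell\ge3$, and $\pi=0$ when $\ell\le4$.

**A bound on $c$.** Define $\mathcal L(X)=SX+XS$ and the symmetric bilinear form
$$q(X,Y)=\operatorname{tr}\bigl(S(XY+YX)\bigr)=\operatorname{tr}\bigl(\mathcal L(X)Y\bigr).$$
Its radical is $R=\ker\mathcal L$. Let $\rho$ be its rank. The eigenvalues of $\mathcal L$ are the sums of ordered pairs of eigenvalues of $S$, so
$$\rho\ge r^2-(r-\ell)^2-2\pi. \tag{13}$$

Let $\alpha$ be the rank of the map $X\mapsto\operatorname{diag}(SX)$ on $R$. Let $\beta$ be the rank of $q$ on the orthogonal space $T^\perp$. The hypotheses give $\dim(T\cap R)\le r^2-\rho-\alpha$. They also show that $q$ vanishes on $T\times T$, so the image of $T$ modulo $R$ has dimension $(\rho-\beta)/2$. Therefore
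$$c\ge\alpha+\frac{\rho+\beta}{2}. \tag{14}$$

**A bound on $\beta$.** Suppose that
$$S^4=\sigma S^2+\delta S+\kappa I,\qquad\text{where }\sigma=\tfrac12\operatorname{tr}H\text{ and }\delta\ne0. \tag{15}$$
With $E_j=e_je_j^T$, set
$$Y_j=\tfrac12E_j-\tfrac1{2\delta}\bigl[S^3E_j-S^2E_jS+SE_jS^2-E_jS^3-\sigma(SE_j-E_jS)\bigr].$$
The operator $\mathcal L$ maps the bracket to
$$(S^4-\sigma S^2)E_j-E_j(S^4-\sigma S^2)=\delta(SE_j-E_jS).$$
Hence $\mathcal L(Y_j)=E_jS$, and $q(Y_j,X)=(SX)_{jj}$ for all $X$. Thus $Y_j\in T^\perp$, and $\beta$ is at least the rank of the symmetric matrix $Q$ with entries $Q_{jl}=2\delta\,q(Y_j,Y_l)=2\delta(SY_l)_{jj}$. Using (15) again,
$$Q_{jl}=(S^3)_{jl}S_{lj}+S_{jl}(S^3)_{lj}-H_{jl}H_{lj}-\sigma S_{jl}S_{lj}-\kappa I_{jl}. \tag{16}$$

We now distinguish three cases. Since $c$ is an integer, it is enough to show that $c>3r-4$.

*Case I: $\ell=3$.* By (13), $\rho\ge6r-9$. It suffices to improve this by two, or to show that $\beta\ge2$.

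Let $S_0$ be the restriction of $S$ to its generalised kernel, and suppose first that $S_0\neq0$. The map $X\mapsto S_0X+XS_0$ then has rank at least two. Indeed, its image contains the nonzero traceless matrix $2S_0$, and also a matrix of nonzero trace. This map is the restriction of $\mathcal L$ to its generalised kernel, so $\rho\ge6r-7$, as required.

Suppose now that $S_0=0$. Then $S$ has rank three, and (15) holds with $\kappa=0$ and with $\delta$ the product of the nonzero eigenvalues. Any traceless matrix $Z$ of rank at most three satisfies $2\operatorname{tr}Z^4=(\operatorname{tr}Z^2)^2$. Apply this to $Z=(I+xE_j+yE_l)S$ and compare the coefficients of $xy$, to obtain
$$(S^3)_{jl}S_{lj}+H_{jl}H_{lj}+S_{jl}(S^3)_{lj}=H_{jj}H_{ll}+\sigma S_{jl}S_{lj}.$$
So (16) becomes
$$Q_{jl}=H_{jj}H_{ll}-2H_{jl}H_{lj}. \tag{17}$$
The $j$th row sum of $Q$ is $2\sigma H_{jj}-2(S^4)_{jj}$, which is zero by (15).

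If $Q$ had rank at most one, then $Q_{jl}^2=Q_{jj}Q_{ll}$, and so $Q_{jl}=\pm H_{jj}H_{ll}$. When $H_{jj}H_{ll}\ne0$, both indices lie in $K$. Then $H_{jl}H_{lj}>0$, and (17) forces the minus sign. The $j$th row sum would therefore be $-H_{jj}\operatorname{tr}H$, which is negative for $j\in K$. This contradiction shows that $\beta\ge2$.

*Case II: $\ell=4$.* By (13) and (14), $c\ge4r-8$, which suffices for $r\ge5$. For $r=4$ we have $\rho=16$, and we need $\beta\ge1$.

The Cayley–Hamilton theorem gives (15). Here $\delta\ne0$, since otherwise the characteristic polynomial would be even and $-\lambda$ would be an eigenvalue. By (16), $Q_{jj}=-H_{jj}^2-\kappa$. If $Q=0$, all four numbers $H_{jj}$ are equal. Then $H_{jj}=\sigma/2$ and $\kappa=-\sigma^2/4$, so taking traces in (15) gives
$$\operatorname{tr}H^2=2\sigma^2+4\kappa=\sigma^2=\sum_jH_{jj}^2.$$
But $S$ is invertible, so it has no zero row or column, and $H>0$. Hence $\operatorname{tr}H^2>\sum_jH_{jj}^2$, a contradiction.

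*Case III: $\ell\ge5$.* By (13) and (14),
$$c-3(r-1)\ge(\ell-3)(r-\ell)+\tfrac12\ell^2-3\ell+3-\pi. \tag{18}$$
For $\ell\ge8$, (12) shows that the right side is at least $(\ell^2-10\ell+15)/4\ge-1/4$, which suffices.

For $\ell=5,6,7$, (12) gives $\pi\le3,4,8$ respectively. The right side of (18) then exceeds $-1$ unless $r=\ell$ and $\pi\ge2,4,8$ respectively. This leaves the following spectra.

| $r$ | eigenvalues other than $\lambda$ | $b$ |
|---|---|---|
| 5 | $\mu,\mu,\nu,-\mu$, with $\nu\ne-\mu$ | 1 |
| 6 | $\mu,\mu,\mu,\mu,-\mu$ | 1 |
| 7 | $\mu,\mu,\mu,\mu,-\mu,-\mu$ | 2 |

In each case $\mu$ is the only eigenvalue of largest multiplicity, so it is real. It is negative because $\operatorname{tr}S=0$ and $|\nu|<\lambda$. Also $S$ is invertible, so $H>0$ and $\lambda$ has a positive right eigenvector.

Let $g\le4$ be the dimension of $\ker(S-\mu I)$. The dimension of $R=\{X:SX=-XS\}$ is the sum of $\min(n,n')$ over ordered pairs of Jordan blocks of $S$ that have opposite eigenvalues and sizes $n,n'$ (Gantmacher 1959, Chapter VIII). Hence $\rho\ge r^2-2gb$.

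Let $y$ be a real left eigenvector for the positive eigenvalue $-\mu$. It is orthogonal to the positive right eigenvector, so it has entries of both signs. From
$$-\mu y_j=\sum_{i\ne j}y_iS_{ij}$$
we see that each sign occurs at least twice. The set $J$ of positions where $y$ vanishes therefore has at most $r-4$ elements.

For $x\in\ker(S-\mu I)$, the rank one matrix $xy$ lies in $R$, and $\operatorname{diag}(Sxy)=(\mu x_jy_j)_j$. This vanishes only if $x$ is supported in $J$. No $e_j$ lies in $\ker(S-\mu I)$, because $S_{jj}=0\neq\mu$. So the vectors $x$ in this kernel that are supported in $J$ form a space of dimension at most $r-5$. It follows that $\alpha\ge g-(r-5)$, and (14) gives
$$c\ge g-r+5+\tfrac12r^2-gb.$$
For $r=5,6,7$ the right side is at least $12.5$, $17$ and $18.5$ respectively. Each of these exceeds $3(r-1)$. □

### A2 Proof of Proposition 1

The count below is the standard one for factorisations without sign constraints (Aoyagi and Watanabe 2005, Pepin Lehalleur and Rimányi 2024). Hayashi et al. (2026) use the same rank data in their local analysis of positive factorisations.

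Among the positive factorisations of $P$, choose one for which $\operatorname{rank}A+\operatorname{rank}B$ is largest. Write these ranks as $r-t$ and $r-s$. Suppose that some $x\in\ker A$ is not in the column space of $B$. Since $r_3>r$, there is a row vector $y$ outside the row space of $B$. For small $\varepsilon>0$ the pair $(A,B+\varepsilon xy)$ is then a positive factorisation of larger total rank, which is impossible. Hence $\ker A\subset\operatorname{im}B$ and $\ell=r-s-t$.

The real pairs with these two ranks and with $\ker A\subset\operatorname{im}B$ form a manifold of dimension
$$(r-t)(r_1+t)+(r-s)(r_3+s)-st.$$
Multiplication maps it to the manifold of matrices of rank $\ell$, which has dimension $\ell(r_1+r_3-\ell)$. The map commutes with the action of $GL_{r_1}\times GL_{r_3}$, which is transitive on the target, so it is a submersion. Its fibre over $P$ is therefore a manifold of dimension
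$$r^2+s(r_1-r)+t(r_3-r)+st.$$
The positive pairs form a nonempty open subset of this fibre. Two of them give the same $\theta$ only if they differ by the $r$ scalings. Subtracting $r$ and using $s+t=r-\ell$ gives the result. □
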